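# A Near-Minimax Bernstein–von Mises Theorem for Hölder Support Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Poisson process of known intensity $n$ above the graph of an unknown function $f$ on $[0,1]^d$. For every $\beta>0$ and $d\ge1$ we construct an explicit prior, depending on $n$ and on a given $\beta$-Hölder ball, under which the posterior of $\int f$ is asymptotically normal in total variation, uniformly over the ball. Credible intervals have asymptotically exact coverage and length of order $n^{-(2\beta+d)/(2\beta+2d)}(\log n)^{\beta/(2\beta+2d)}$, which is minimax up to the logarithm. The same posterior contracts in $L^1$ at rate $(\log n/n)^{\beta/(\beta+d)}$. Draws from the prior are not smooth: they are piecewise polynomials lowered by fine-scale, nearly exponential noise. The proof rests on a one-bin identity. Under exponential noise, the bias is half the leverage, up to an exponentially small error, for every boundary sufficiently close to a polynomial on the bin. A deterministic change in the tail of the noise cancels this constant.

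## 1 Experiment, earlier work and main result

Let $Q=[0,1]^d$. The data are the points $(X_i,Y_i)$ of a Poisson process on $Q\times\mathbb R$ with intensity $n\mathbf 1\{y\ge f(x)\}$, where $n$ is known. Up to a factor free of $f$, the likelihood is

$$e^{n\int f}\,\mathbf 1\{f(X_i)\le Y_i\text{ for all }i\};\tag{1}$$

see [3, 4]. The target is $\theta=\int wf$ for a known weight $w$, the main case being $w=1$. Let $\mathcal H^\beta(R)$ consist of the functions bounded by $R$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

Estimating $\theta$ at the optimal rate requires a bias correction. Frequentist corrections go back to Korostelev and Tsybakov [5] and Gayraud [6]. For $d=1$ and $\beta\le1$, Reiß and Selk [4] obtain an unbiased estimator with the minimax rate by counting the points below a data-dependent upper bound for $f$.

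Reiß and Schmidt-Hieber [2] asked whether a posterior makes such a correction by itself. They proved that it does for classes of piecewise constant boundaries, under histogram and compound Poisson priors. Ferudun [1] enlarged the admissible number of bins for fixed partitions and left misspecified boundaries open.

For linear boundaries the results of [2] are negative. At $f_0(x)=x$, credible intervals from the uniform histogram prior have vanishing coverage when the number of bins grows but is $o(n^{4/7})$ (Section 4.3 of the preprint version). This excludes such intervals of length $o(n^{-5/7})$, whereas the minimax length for Lipschitz boundaries is $n^{-3/4}$. The authors read their examples as indicating that coverage needs a prior matched to the specific form of the truth. We show that a bound on its smoothness is enough. We know of no earlier Bernstein–von Mises theorem for $\theta$ that holds uniformly over a Hölder ball in this experiment.

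**The prior.** Fix a degree $m\ge0$. Let $\phi=(\phi_0,\dots,\phi_{p-1})$, with $\phi_0=1$, be an orthonormal basis in $L^2(Q)$ of the polynomials of degree at most $m$. Put

$$\ell=|\phi|^2,\qquad A=\max_Q|\phi|,\qquad \kappa=\frac1{4A},\qquad \eta=\frac{\kappa}{4\sqrt p}.$$

The function $\ell$ is the leverage, and $\int\ell=p$.

Divide $Q$ into $K$ equal cubes $I_j$, called bins, and put $r=n/K$. For $x\in I_j$, let $\hat x$ be its image under the translation and dilation taking $I_j$ to $Q$. Divide every bin into $M\ge n^{d+1}$ equal cubes, called cells, and let $\ell_J$ be the average of $\ell(\hat x)$ over the cell $J$. Given an integer $k$ and $\tau\in\{0,1\}$, set

$$f(x)=a_j\cdot\phi(\hat x)-\frac{\xi_J}{r}\quad(x\in J\subset I_j),\qquad \xi_J=\zeta_J+\frac{\tau e^2\ell_J}{2}\,\mathbf 1\{\zeta_J>2k\}.\tag{2}$$

The $a_j$ have density $g$ on $\mathbb R^p$, the $\zeta_J$ are exponential with mean $k$, and all are independent. Thus $\mathbb E\xi_J=k+\tau\ell_J/2$. The choice $\tau=0$ gives purely exponential noise, and $\tau=1$ adjusts its tail.

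Write $\Pi$ for the posterior and $\Pi^\theta$ for its marginal law of $\theta$. Let $P$ be the $L^2$ projection onto the piecewise polynomials of degree at most $m$ on the bins. The true boundary $f_0$ will range over

$$\mathcal F_n=\{f:\ \|f\|_\infty\le R,\ \|f-Pf\|_\infty\le\eta k/r\}.$$

**Theorem 1.** *There is a constant $C_0=C_0(d,m)$ with the following property. Let $g$ be a fixed bounded density that is positive, with $L$-Lipschitz logarithm, on $\{|a|\le R+1\}$. Let $w$ be a fixed bounded function with $\|w\|_2>0$. Suppose that $K\to\infty$, $k\ge C_0\log n$ and*

$$\frac{Kk}{n}\to0,\qquad \frac{L^2K^3k}{n^2}\to0,\qquad \sqrt{Kk}\,\|w-Pw\|_1\to0.\tag{3}$$

*Put $\theta_0=\int wf_0$ and*

$$\sigma_n=\|w\|_2\frac{\sqrt{Kk}}{n},\qquad \delta_n=\frac K{2n}\int w(x)\ell(\hat x)\,dx.$$

*There is a statistic $\hat\theta$ such that, uniformly over $f_0\in\mathcal F_n$,*

$$\mathbb E_{f_0}d_{\rm TV}\big(\Pi^\theta,N(\hat\theta,\sigma_n^2)\big)\to0,\qquad \frac{\hat\theta-\theta_0-(1-\tau)\delta_n}{\sigma_n}\xrightarrow{d}N(0,1),\tag{4}$$

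*and $\mathbb E_{f_0}\Pi(\|f-f_0\|_1>3k/r)\to0$.*

**Corollary 2.** *Let $\beta>0$, $m\ge\lceil\beta\rceil-1$ and $\tau=1$. Take $k=\lceil C_0\log n\rceil$ and $K^{1/d}=\lceil C_1(n/k)^{1/(\beta+d)}\rceil$, with $C_1=C_1(\beta,R,d,m)$ sufficiently large. Let $g$ be uniform on $\{|a|\le R+1\}$. If $\beta\ge d/2$, any fixed bounded positive density with locally Lipschitz logarithm may be used instead. Let $w=1$, or let $w\ne0$ be Hölder of some order in $(d/2,m+1]$.*

*Then the conclusions of Theorem 1 hold uniformly over $\mathcal H^\beta(R)$. For each $\alpha\in(0,1)$, the coverage of the equal-tailed $(1-\alpha)$-credible interval for $\theta$ tends uniformly to $1-\alpha$. Its length is, in probability, of order*

$$n^{-\frac{2\beta+d}{2\beta+2d}}\,(\log n)^{\frac{\beta}{2\beta+2d}}.$$

*The $L^1$ contraction rate is $(\log n/n)^{\beta/(\beta+d)}$.*

For Lipschitz boundaries on $[0,1]$ the length is $n^{-3/4}(\log n)^{1/4}$. Apart from the choice of a large enough degree, the prior does not depend on $w$.

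The role of the noise can be seen by integrating it out. To high accuracy, the marginal likelihood of the coefficient vector $a$ in bin $j$ becomes

$$\exp\Big\{ra_0-\frac rk\sum_{X_i\in I_j}\big(a\cdot\phi(\hat X_i)-Y_i\big)_+\Big\}.\tag{5}$$

It is maximized by a polynomial lying above about $k$ points. As long as the polynomial stays above $f_0$, the expectation of the exponent is quadratic in $a$, and its gradient depends on $f_0$ only through $Pf_0$. This removes the leading effect of misspecification.

That observation is not sufficient, because errors in the $K$ bins add up. In units of $1/n$, each bin may contribute a bias of only $o(\sqrt{k/K})$, which is polynomially small when $k$ is logarithmic. Theorem 5 determines the bias up to $O(e^{-ck})$.

The exponent in (5) is the Poisson objective of extremal quantile regression [7], and (5) resembles the asymmetric Laplace working likelihood [8]. Here it arises from a proper prior and the true likelihood (1). Leading bias terms for regression quantiles are studied in [9], and half-leverage adjustments appear in Firth's bias reduction [10]. Neither gives the exponential accuracy needed here.

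## 2 A one-bin concentration estimate

In this section and the next, the points $(X_i,Y_i)$ form a unit-intensity Poisson process on $\{y\ge h(x)\}\subset Q\times\mathbb R$, where

$$\int h\phi=0,\qquad\|h\|_\infty\le\eta k.\tag{6}$$

The integer $k$ exceeds a constant depending on $d,m$. The positive constants $c,C$ also depend only on $d,m$. Let $e_0,\dots,e_{p-1}$ be the coordinate vectors, and define

$$V(b)=\sum_i\big(b\cdot\phi(X_i)-Y_i\big)_+,\qquad G(b)=\sum_i\phi(X_i)\mathbf 1\{Y_i<b\cdot\phi(X_i)\}.$$

The function $V$ is convex and $G(b)$ is a subgradient at $b$. For $s$ in the convex set

$$\mathcal C=\{s:\ s_0\ge k/2,\ |s-s_0e_0|\le\eta s_0\},$$

put

$$\Lambda(s)=k\log\int e^{\{s\cdot b-V(b)\}/k}\,db,\qquad\pi_s(db)=e^{\{s\cdot b-V(b)-\Lambda(s)\}/k}\,db.$$

The mean of $\pi_s$ is $\bar b(s)=\nabla\Lambda(s)$, and its covariance is $k\nabla^2\Lambda(s)$. The law corresponding to (5) is $\pi_{ke_0}$.

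Let $B_t=\{b:|b-te_0|\le2\kappa t\}$. If $t\ge k/2$ and $b\in B_t$, then

$$h\le t/2\le b\cdot\phi\le3t/2\quad\text{on }Q.$$

By (6), the compound Poisson vector $G(b)$ then has mean $\int\phi\,(b\cdot\phi-h)=b$. Bernstein's inequality gives

$$\mathbb P(|G(b)-b|>\rho)\le Ce^{-c\rho^2/t},\qquad0<\rho\le t.\tag{7}$$

**Lemma 3.** *Almost surely every $\pi_s$, $s\in\mathcal C$, is well defined and has an exponentially decaying density. For all $s\in\mathcal C$ and $\rho>0$,*

$$\mathbb E\,\pi_s(|b-s|>\rho)\le C\exp\{-c\min(\rho^2/s_0,\rho)\}.$$

*Proof.* Put $t=s_0$ and $U(v)=V(s+v)-V(s)-s\cdot v$. First let $\sqrt t\le\lambda\le\kappa t$. By (7), outside an event of probability $Ce^{-c\lambda^2/t}$,

$$|G(s+z)-s-z|\le\frac{\lambda}{4\sqrt p}\quad\text{for }z=0\text{ and all }z=\pm\lambda e_i.\tag{8}$$

Under (8), convexity gives $-\lambda^2/4\le U(z)\le5\lambda^2/4$ at each $z=\pm\lambda e_i$. Given $v$, choose such a $z$ with $z\cdot v\ge\lambda|v|/\sqrt p$, and apply the subgradient inequality there. We obtain

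$$U(v)\ge\frac{\lambda|v|}{2\sqrt p}-2\lambda^2\quad\text{for all }v,\qquad U(v)\le2\lambda^2\quad\text{for }\textstyle\sum_i|v_i|\le\lambda.\tag{9}$$

For $|v|\ge16\sqrt p\,\lambda$, the density of $v=b-s$ is therefore at most $C\lambda^{-p}e^{-c\lambda|v|/k}$. Its integral over this region is at most $Ce^{-c\lambda^2/k}$, and $k\le2t$. This proves the bound for $16\sqrt{pt}\le\rho\le16\sqrt p\,\kappa t$. For smaller $\rho$ it is trivial.

Now let $\lambda\ge t$. Outside an event of probability $Ce^{-c\lambda}$, we have $|G(z)-z|\le\eta\lambda$ at all points $z=\lambda(e_0\pm\kappa e_i)$. Since $V\ge0$, a suitable choice of $z$ gives

$$V(b)\ge\frac t\lambda G(z)\cdot(b-z)\ge tb_0+3\eta t|b|-Ct\lambda.$$

Hence $s\cdot b-V(b)\le-2\eta t|b|+Ct\lambda$. On the unit ball about $-2te_0$, we have $V=0$ and $s\cdot b\ge-Ct^2$. Thus $\pi_s(|b|>C'\lambda)\le Ce^{-c\lambda}$ for a large constant $C'$.

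This proves the bound for $\rho\ge(C'+2)t$, and monotonicity in $\rho$ covers the remaining range. The last event used does not depend on $s$. By the Borel–Cantelli lemma it occurs for all large integers $\lambda$, which proves the first assertion. $\square$

In particular, $\mathbb E\int|b-s|^4\,d\pi_s\le Cs_0^2$. The next lemma shows that the posterior and sampling variances agree.

**Lemma 4.** *Write $\pi=\pi_{ke_0}$ and $\bar b=\bar b(ke_0)$. As $k\to\infty$, uniformly under (6),*

$$\operatorname{Var}(\bar b_0)/k\to1,\qquad\mathbb E\,\big|\operatorname{Var}_\pi(b_0)/k-1\big|\to0.$$

*Proof.* Put $Z=(G(ke_0)-ke_0)/\sqrt k$. Then $\mathbb E|Z|^4\le C$. Also $\operatorname{Var}(Z_0)=1$, because $G_0(ke_0)$ is Poisson with mean $k$. Under $\pi$, the density of $v=(b-ke_0)/\sqrt k$ is proportional to $e^{-Z\cdot v-\mathcal R(v)}$, where

$$\mathcal R(v)=k^{-1}\{V(ke_0+\sqrt k\,v)-V(ke_0)-\sqrt k\,G(ke_0)\cdot v\}.$$

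For fixed $v$ and large $k$, this is $k^{-1}$ times the sum of $|k+\sqrt k\,v\cdot\phi(X_i)-Y_i|$ over the points between the graphs of $k$ and $k+\sqrt k\,v\cdot\phi$. Its mean is $|v|^2/2$ and its variance is $O(k^{-1/2})$.

Random convex functions that converge pointwise in probability to a deterministic limit converge uniformly on compact sets in probability [11]. Together with Lemma 3, this shows that the total variation distance between the law of $v$ and $N(-Z,I)$ tends to zero in probability. The fourth-moment bounds give uniform integrability. Consequently $\mathbb E|\int v\,d\pi+Z|^2\to0$, and the covariance of $v$ tends to $I$ in $L^1$. $\square$

## 3 A half-leverage identity

Put $\gamma=\frac12\int\ell\phi$, so that $\gamma_0=p/2$.

**Theorem 5.** *For all sufficiently large integers $k$ and every $h$ satisfying (6),*

$$\big|\mathbb E\,\bar b(ke_0)-ke_0-\gamma\big|\le Ce^{-ck}.$$

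The proof has three steps. The expected log normalizer solves a system of difference equations. That system determines it up to a periodic function of $s_0$. A reflection of the point process shows that the periodic function is even.

Define

$$F(s)=\mathbb E\{\Lambda(s)-\Lambda(ke_0)\},\qquad \mathcal Tu(s)=\int_Q\phi(x)\{u(s)-u(s-\phi(x))\}\,dx\in\mathbb R^p.$$

By Lemma 3, $F$ is finite on $\mathcal C$. Its gradient is $\mathbb E\bar b(s)$, which is Lipschitz near $s$ with constant $Cs_0/k$.

**Lemma 6.** *If $s$ and all the points $s-\phi(x)$ lie in $\mathcal C$, then $|\mathcal TF(s)-s|\le Ce^{-cs_0}$.*

*Proof.* The density of $\pi_s$ decays exponentially, and $G$ grows at most linearly almost surely. The gradient of the density therefore integrates to zero, which gives $\int G\,d\pi_s=s$.

Let $\pi_s^{x,y}$ be the law $\pi_s$ recomputed after adding a point $(x,y)$ to the data. The Mecke formula [12, Theorem 4.1] expresses the expectation of a sum over Poisson points as an integral over one added point. It yields

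$$s=\int_Q\phi(x)\,\mathbb E\int_{h(x)}^\infty\pi_s^{x,y}(b\cdot\phi(x)>y)\,dy\,dx.\tag{10}$$

The coordinate $\phi_0=1$ shows that these integrals converge absolutely. The inner integrand is a derivative:

$$\pi_s^{x,y}(b\cdot\phi(x)>y)=\frac{d}{dy}\,k\log\int e^{-(b\cdot\phi(x)-y)_+/k}\,\pi_s(db).$$

The logarithm tends to zero as $y\to\infty$. Using $z_+=z+(-z)_+$, the inner integral in (10) therefore equals

$$\Lambda(s)-\Lambda(s-\phi(x))-h(x)-k\log\int e^{-(h(x)-b\cdot\phi(x))_+/k}\,\pi_{s-\phi(x)}(db).$$

By Jensen's inequality, the last term, including its sign, lies between zero and $\int(h(x)-b\cdot\phi(x))_+\,d\pi_{s'}$, where $s'=s-\phi(x)$. This integrand is at most $A|b-s'|$, and it vanishes unless $|b-s'|>\kappa s'_0$. By Lemma 3 the term has expectation at most $Ce^{-cs_0}$. The term $h(x)$ disappears from (10) by (6). $\square$

The increments $\phi(x)$ belong to the group $\mathbb G=\mathbb Z\times\mathbb R^{p-1}$. Write

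$$\mathcal S=\{v\in\mathbb G:|v|\le1\},\qquad\Delta_vu(s)=u(s+v)-u(s),\qquad\omega(s)=\sup_{v\in\mathcal S}|\Delta_vu(s)|.$$

**Lemma 7.** *There is a constant $C_*\ge A$ such that, for every bounded measurable $u$ on the ball of radius $2C_*$ about $s$,*

$$\omega(s)\le\frac12\sup_{|s'-s|\le C_*}\omega(s')+C_*\sup_{|s'-s|\le C_*}|\mathcal Tu(s')|.$$

*Proof.* Let $X$ be uniform on $Q$. Let $\mu$ be the equal mixture of a point mass at zero and the law of $-\phi(X)$. We first show that

$$\vartheta_q=\sup_{v\in\mathcal S}d_{\rm TV}(\mu^{*q},\mu^{*q}*\delta_v)\to0\qquad(q\to\infty).\tag{11}$$

For $p=1$ this is a property of the binomial law. For $p>1$, the partial derivatives of $(\phi_1,\dots,\phi_{p-1})$ span $\mathbb R^{p-1}$, since no nontrivial combination of these functions is constant. The map sending $(x_1,\dots,x_{p-1})$ to the last $p-1$ coordinates of $\sum_i\phi(x_i)$ thus has full rank somewhere.

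It follows that a sum of $p-1$ copies of $-\phi(X)$ has a law dominating a multiple of Lebesgue measure on a ball in one layer of $\mathbb G$. Repeated convolution enlarges the radius beyond $A+2$. After one further step of $\mu$, some power $\mu^{*q_0}$ dominates a multiple of Lebesgue measure on the same ball of radius two in two adjacent layers.

Hence $\mu^{*q_0}\ge c_0(\nu_v+\nu_v*\delta_v)/2$ for every $v\in\mathcal S$, where $\nu_v$ is a probability measure and $c_0>0$ is independent of $v$. So $\mu^{*q}$ is a mixture of translates of the law of $\operatorname{Bin}(N,1/2)\,v$, with $N\sim\operatorname{Bin}(\lfloor q/q_0\rfloor,c_0)$. This proves (11), by the usual coupling argument for random walks [13].

Fix $q$, take $C_*\ge(q+4)A+2$, and denote the two suprema in the lemma by $\Omega$ and $\varepsilon$. The zeroth coordinate of $\mathcal Tu$ shows that averaging $u$ over $q$ steps of $\mu$ changes it by at most $q\varepsilon/2$. Therefore

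$$|\Delta_v\Delta_{v'}u(s')|\le\delta:=2\vartheta_q\Omega+2q\varepsilon\qquad(v,v'\in\mathcal S,\ |s'-s|\le4A).$$

Put $\Gamma(v)=\Delta_vu(s)$. Splitting increments into steps in $\mathcal S$ gives

$$|\Gamma(v+v')-\Gamma(v)-\Gamma(v')|\le C\delta\qquad(v,v'\in\mathbb G,\ |v|,|v'|\le2A),$$

with $C$ independent of $q$.

We now use a doubling argument, as in Hyers [14]. Put $\alpha_i=\Gamma(e_i)$. For $i\ge1$, let $\Theta(z)=\Gamma(ze_i)-z\alpha_i$ on $[0,1)$. Approximate additivity gives $|2\Theta(z)-\Theta(2z\bmod1)|\le C\delta$. Since $\Theta$ is bounded, $\sup|\Theta|\le C\delta$. Adding coordinates, we get $|\Gamma(v)-\alpha\cdot v|\le C\delta$ for all $v\in\mathbb G$ with $|v|\le A$.

Orthonormality now gives

$$\mathcal Tu(s)=-\int\phi(x)\,\Gamma(-\phi(x))\,dx=\alpha+O(\delta).$$

Thus $\omega(s)\le C(\delta+\varepsilon)$, with $C$ still independent of $q$. Choose $q$ so that $2C\vartheta_q\le1/2$, and then enlarge $C_*$. $\square$

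*Proof of Theorem 5.* Put $F_0(s)=|s|^2/2+\gamma\cdot s$. Then

$$\mathcal TF_0(s)=\int\phi\,(s\cdot\phi-\ell/2+\gamma\cdot\phi)=s.$$

For $u=F-F_0$, Lemmas 3 and 6 give $|\nabla u|\le C\sqrt{s_0}$ and $|\mathcal Tu|\le Ce^{-cs_0}$. Let

$$\mathcal C'=\{s:\ s_0\ge3k/4,\ |s-s_0e_0|\le\eta s_0/2\}.$$

The ball of radius $\eta s_0/4$ about $s\in\mathcal C'$ lies in $\mathcal C$. Lemma 7 can therefore be iterated $\lfloor cs_0\rfloor$ times, giving $\omega(s)\le Ce^{-cs_0}$. Move from $s$ to the axis $\mathbb Re_0$, and then up the axis, by steps in $\mathcal S$. The errors are summable, so there is a function $\psi$ of period one with

$$|F(s)-F_0(s)-\psi(s_0)|\le Ce^{-cs_0}\qquad(s\in\mathcal C').\tag{12}$$

We claim that $\psi$ is even. Fix $k$, $h$ and $\rho\in(0,1)$, and let $t\to\infty$. The kernel $\chi(z)=\mathbf 1\{|z|\le\rho\}-\rho$ on $[-1,1]$ is even and has integral zero. Define

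$$H(s)=\int_{-1}^1\chi(z)\,\bar b_0(s+ze_0)\,dz=\Lambda(s+\rho e_0)-\Lambda(s-\rho e_0)-\rho\{\Lambda(s+e_0)-\Lambda(s-e_0)\}.$$

This combination of differences annihilates $F_0$. Also, by convexity of $\Lambda$,

$$|H(s)|\le2\{\Lambda(s+2e_0)-\Lambda(s+e_0)-\Lambda(s-e_0)+\Lambda(s-2e_0)\}.$$

Let $H^t$ be defined like $H$, using the means of the laws $\pi_s$ conditioned on $B_t$. It makes sense for every $s\in\mathbb R^p$ and satisfies $|H^t|\le Ct$. Lemma 3 and (12) show that, uniformly over $s\in\mathbb G$ with $|s-te_0|\le\eta t/4$,

$$\mathbb EH^t(s)=\psi(\rho)-\psi(-\rho)+o(1),\qquad\mathbb E|H^t(s)|\le C.\tag{13}$$

The function $H^t$ depends only on the configuration $\mathcal N$ of points in the slab $h(x)\le y\le2t-h(x)$. The reflection $y\mapsto2t-y$ takes $\mathcal N$ to a configuration $\mathcal N'$ with the same law. Both have the same value of $S=\sum_{\mathcal N}\phi(X_i)\in\mathbb G$, and $\mathbb ES=2te_0$. For $b\in B_t$,

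$$V(2te_0-b;\mathcal N')=V(b;\mathcal N)-S\cdot b+\sum_{\mathcal N}Y_i.$$

So the map $b\mapsto2te_0-b$ takes the conditioned law with parameters $(s,\mathcal N)$ to the one with parameters $(S-s,\mathcal N')$. It follows that

$$H^t(s;\mathcal N)=-H^t(S-s;\mathcal N').$$

Put $\varphi(s)=(1-8|s-te_0|/(\eta t))_+$. Integrating against Haar measure on $\mathbb G$ and substituting $s\mapsto S-s$, we obtain

$$2\int_{\mathbb G}\varphi(s)\,\mathbb EH^t(s)\,ds=\mathbb E\int_{\mathbb G}\{\varphi(s)-\varphi(S-s)\}H^t(s)\,ds.\tag{14}$$

Note that $\varphi(s)=\varphi(2te_0-s)$. On the event $|S-2te_0|\le t^{2/3}$, the difference in braces is therefore $O(t^{-1/3})$, and it vanishes for $|s-te_0|>\eta t/4$. By (13), this event contributes $O(t^{p-1/3})$. Its complement has probability at most $Ce^{-ct^{1/3}}$ by Bernstein's inequality, and contributes $O(t^{p+1}e^{-ct^{1/3}})$. Since $\int_{\mathbb G}\varphi\asymp t^p$, (13) and (14) force $\psi(\rho)=\psi(-\rho)$.

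As $k$ is an integer, (12) now gives, for each $i$ and each $\rho\in(0,1)$,

$$|u(ke_0+\rho e_i)-u(ke_0-\rho e_i)|\le Ce^{-ck}.$$

The gradient of $u$ is $C$-Lipschitz near $ke_0$. Hence $|\nabla u(ke_0)|\le C(\rho+e^{-ck}/\rho)$. Take $\rho=e^{-ck/2}$ and recall that $\nabla u(ke_0)=\mathbb E\bar b(ke_0)-ke_0-\gamma$. $\square$

## 4 Localization of the posterior

We return to the prior (2). From now on $C$ may depend on $g$, $R$ and $w$. The constants $c$ in exponents still depend only on $d,m$, and we choose $C_0$ so that $Ke^{-ck}\to0$ for each of them. All limits are uniform over $f_0\in\mathcal F_n$.

Let $a_j^0$ be the coefficient vector of $Pf_0$ in bin $j$. Bessel's inequality gives $|a_j^0|\le R$. Put $b_j=r(a_j-a_j^0)$, and transform the data in that bin by

$$(x,y)\mapsto\big(\hat x,\ r\{y-Pf_0(x)\}\big).$$

This produces independent copies of the experiment of Section 2, with boundaries $h_j(\hat x)=r(f_0-Pf_0)(x)$ satisfying (6). Let $\pi_j$ be the law $\pi_{ke_0}$ in bin $j$, and let $\bar b_j$ be its mean. Write $w_J$ for the average of $w$ over a cell, and put

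$$\mathcal E=\frac1M\sum_Jw_J\big(\xi_J-k-\tau\ell_J/2\big),$$

where the sum runs over all $KM$ cells.

**Proposition 8.** *Under the assumptions of Theorem 1, the total variation distance between the posterior of $(b_1,\dots,b_K)$ and $\bigotimes_j\pi_j$ tends to zero in probability. Moreover, $\Pi(b_j\in B_k\text{ for all }j)\to1$ in probability. For every fixed bounded $w$ and every $\varepsilon>0$, $\Pi(|\mathcal E|>\varepsilon)\to0$ in probability.*

*Proof.* The posterior factorizes over bins. Consider one bin in local coordinates and drop its index. The constraint in (1) reads

$$\xi_J\ge D_J(b):=\max_{X_i\in J}\big(b\cdot\phi(X_i)-Y_i\big)_+.$$

The posterior density of $b$ is thus proportional to $g(a^0+b/r)\mathcal L(b)$, where

$$\mathcal L(b)=e^{b_0}\prod_J\Psi_J(D_J(b)),\qquad\Psi_J(z)=\frac{\mathbb E[e^{-\xi_J/M}\mathbf 1\{\xi_J\ge z\}]}{\mathbb Ee^{-\xi_J/M}}$$

and the expectations refer to the prior.

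An increasing and a decreasing function of $\xi_J$ are negatively correlated. Hence

$$\mathbb P(\xi_J\ge z)-2k/M\le\Psi_J(z)\le\mathbb P(\xi_J\ge z).$$

For $z\le2k$ this probability is exactly $e^{-z/k}$. In addition, $\xi_J\le(1+C/k)\zeta_J$. We obtain $\Psi_J(0)=1$ and

$$\Psi_J(z)=e^{-z/k}\{1+O(k/M)\}\quad(z\le2k),\qquad\Psi_J(z)\le e^{-z/(k+C)}\quad(z\ge0).\tag{15}$$

Call the bin good if the following hold:

- at most $3k$ points have $Y_i\le2k$;
- no two of these points share a cell;
- (8) holds with $s=ke_0$ and $\lambda=\eta k/4$.

A bin fails to be good with probability at most $C(e^{-ck}+k^2/M)$. Since $Kk=o(n)$ and $M\ge n^2$, all bins are good with probability tending to one.

In a good bin, the convex function $W=\sum_JD_J$ equals $V$ on $B_k$, and there $D_J\le2k$. Put $v=b-ke_0$ and $\mathcal L_0=e^{k-V(ke_0)/k}$. With $U$ as in Lemma 3, (15) gives

$$\mathcal L(b)/\mathcal L_0=e^{-U(v)/k}\{1+O(k^2/M)\}\qquad(b\in B_k).\tag{16}$$

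The lower bound in (9) used only values and subgradients at interior points of $B_k$. By convexity it also holds with $W$ in place of $V$, for all $v$. Using (15) and $V(ke_0)\le6k^2$, we get

$$\log\frac{\mathcal L(b)}{\mathcal L_0}\le C\Big(1+\frac{|v|}k\Big)-\frac{\lambda|v|/(2\sqrt p)-2\lambda^2}{k+C}.$$

By (9) and (16), the integral of $g\mathcal L/\mathcal L_0$ is at least $C^{-1}\lambda^pe^{-2\lambda^2/k}$. Outside $B_k$ we have $|v|\ge32\sqrt p\,\lambda$, so the posterior density there is at most $Ce^{-c|v|}$. The posterior mass outside $B_k$ is consequently at most $Ce^{-ck}$. The same bound holds for $\pi_j$, by (9).

Let $\pi_j^B$ be $\pi_j$ conditioned on $B_k$, and let $\tilde\pi_j$ be its reweighting by $g(a_j^0+b/r)$. In a good bin we have shown

$$d_{\rm TV}(\Pi^{b_j},\tilde\pi_j)+d_{\rm TV}(\pi_j^B,\pi_j)\le C(e^{-ck}+k^2/M).$$

These errors sum to $o(1)$.

To remove $g$ we add squared errors across bins, following [1]. On $B_k$, the logarithm of the weight differs from its value at $ke_0$ by at most $L|v|/r=o(1)$. So Lemma 3 gives

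$$\mathbb E\chi^2(\tilde\pi_j,\pi_j^B)\le\frac{CL^2}{r^2}\,\mathbb E\int|v|^2\,d\pi_j\le\frac{CL^2k}{r^2}.$$

Squared Hellinger distance is subadditive over products and is bounded by $\chi^2$. Therefore

$$\mathbb E\,d_{\rm TV}\Big(\bigotimes_j\tilde\pi_j,\bigotimes_j\pi_j^B\Big)\le C\Big(\frac{L^2K^3k}{n^2}\Big)^{1/2}\to0.$$

This proves the first two assertions.

Finally, suppose all bins are good, and condition on coefficients $b_j\in B_k$. The $\xi_J$ are then independent. Each has its prior law tilted by $e^{-\xi_J/M}$ and conditioned on $\xi_J\ge D_J$. Since $D_J\le2k$, their second moments are $O(k^2)$. If $D_J=0$, the mean differs from the prior mean by $O(k^2/M)$, and at most $3Kk$ cells have $D_J>0$. The conditional expectation of $|\mathcal E|$ is thus at most

$$C\big(Kk^2/M+k\sqrt{K/M}\big)\to0.\qquad\square$$

## 5 Linear functionals and credible intervals

The center in Theorem 1 is explicit. Let $\bar a_j$ be the mean of the probability density proportional to (5), so that $\bar a_j=a_j^0+\bar b_j/r$. Define

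$$\hat f(x)=\bar a_j\cdot\phi(\hat x)-\frac{k+\tau\ell_J/2}{r}\quad(x\in J\subset I_j),\qquad\hat\theta=\int w\hat f.$$

*Proof of Theorem 1.* Write $w^{(j)}$ for $w$ in the local coordinates of bin $j$, and put $w_j=\int_Qw^{(j)}\phi\in\mathbb R^p$. Then

$$n(\hat\theta-\theta_0)=\sum_j\Big\{w_j\cdot\bar b_j-\int w^{(j)}h_j\Big\}-\frac1M\sum_Jw_J\big(k+\tau\ell_J/2\big),\tag{17}$$

$$n(\theta-\hat\theta)=\sum_jw_j\cdot(b_j-\bar b_j)-\mathcal E.\tag{18}$$

Take expectations in (17) and apply Theorem 5. The terms $kw_{j0}$ cancel against the cell sum, and $w_j\cdot\gamma=\frac12\int(Pw)^{(j)}\ell$. By (6), $\int w^{(j)}h_j=\int(w-Pw)^{(j)}h_j$. Replacing $\ell_J$ by $\ell$ costs $O(M^{-1/d})$ in each bin. Hence

$$n\,\mathbb E(\hat\theta-\theta_0)=(1-\tau)n\delta_n+O\big(Kk\|w-Pw\|_1+Ke^{-ck}+KM^{-1/d}\big).$$

The remainder is $o(\sqrt{Kk})$ by (3).

The bin averages of $w$ converge to $w$ in $L^2$. With Bessel's inequality this gives

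$$\frac1K\sum_jw_{j0}^2\to\|w\|_2^2,\qquad\frac1K\sum_j|w_j-w_{j0}e_0|^2\to0.$$

By Lemmas 3 and 4, the independent summands in (17) have total variance $n^2\sigma_n^2(1+o(1))$. Their fourth central moments are $O(k^2)$. Lyapunov's theorem proves the second limit in (4).

Consider next the sum in (18) under $\bigotimes_j\pi_j$. By the same lemmas, its variance is $n^2\sigma_n^2(1+o_{\mathbb P}(1))$, and the fourth moments of its terms sum to $O_{\mathbb P}(Kk^2)$. The standardized sum is therefore asymptotically standard normal, in probability. Its density is log-concave, being a linear image of a log-concave law. Log-concave densities that converge weakly to a law with a density also converge in total variation [15, Proposition 2]. By Proposition 8, the sum has the same total variation limit under $\Pi$.

It remains to remove $\mathcal E$, which is small but need not be independent of the sum. Choose a bin $j$ with $|w_{j0}|\ge\|w\|_2/2$, and fix $\varepsilon\in(0,1)$. For $0\le z\le\varepsilon$, replacing $b_j$ by $b_j-ze_0$ preserves all constraints in (1). If $b_j\in B_k$, it multiplies the joint posterior density by at least $e^{-z-Lz/r}\ge e^{-2\varepsilon}$. This shift therefore changes the posterior by at most $2\varepsilon+\Pi(b_j\notin B_k)$ in total variation.

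Let $T$ be an independent uniform variable on $[0,\varepsilon]$. The posterior law of (18) is thus within $2\varepsilon+o_{\mathbb P}(1)$ of the law of

$$\sum_iw_i\cdot(b_i-\bar b_i)-\mathcal E-w_{j0}T.$$

Conditioning on everything except $T$ shows that deleting $\mathcal E$ changes this law by at most

$$\int\min\{1,|\mathcal E|/(\varepsilon|w_{j0}|)\}\,d\Pi=o_{\mathbb P}(1).$$

The bounded independent term $w_{j0}T$ does not affect the normal approximation, because $n\sigma_n\to\infty$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves the first limit in (4).

For contraction, suppose all $b_j$ lie in $B_k$. Then

$$r\|f-f_0\|_1\le\Big(\frac32+\eta\Big)k+\frac1{KM}\sum_J\xi_J.$$

By Proposition 8 with $w=1$, the last average is $k+O(1)$ with posterior probability tending to one. The right side is then below $3k$. $\square$

*Proof of Corollary 2.* The projection $P$ reproduces polynomials and has norm at most $A$ on bounded functions. Taylor's theorem therefore gives $\|f-Pf\|_\infty\le C(\beta,d,m)RK^{-\beta/d}$ on $\mathcal H^\beta(R)$. For large $C_1$ this is at most $\eta Kk/n$, so $\mathcal H^\beta(R)\subset\mathcal F_n$.

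We check (3). First, $Kk/n\asymp(\log n/n)^{\beta/(\beta+d)}\to0$. Second, $L=0$ for the uniform density, while $\beta\ge d/2$ gives $K^3k/n^2=O(1/k)$. Third, $w=Pw$ if $w=1$, and $\|w-Pw\|_1=O(K^{-\beta'/d})$ for a weight of order $\beta'\in(d/2,m+1]$.

By (4), the posterior $u$-quantile of $\theta$ is $\hat\theta+\sigma_n\{\Phi^{-1}(u)+o_{\mathbb P}(1)\}$, where $\Phi$ is the standard normal distribution function. With $\tau=1$, the second limit in (4) gives the coverage. The length is of order $\sqrt{Kk}/n$, as stated. $\square$

## 6 The minimax length and the scope of the result

The power of $n$ in Corollary 2 cannot be improved by any method. This rate is known [4, 5, 6]. We include the standard mixture argument in the form needed for intervals.

**Proposition 9.** *Let $w=1$, $R>0$ and $\alpha<1/2$. Suppose a sequence of intervals has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal H^\beta(R)$. Then, for some $c'>0$, its length exceeds $c'n^{-(2\beta+d)/(2\beta+2d)}$ with probability bounded away from zero under $f_0=0$, for all large $n$.*

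*Proof.* Choose $K_0\asymp n^{d/(\beta+d)}$ smooth nonnegative bumps with disjoint supports, each of integral $1/n$, such that every partial sum lies in $\mathcal H^\beta(R)$. Include each bump independently with probability $\varepsilon/\sqrt{K_0}$.

Under $f_0=0$, the likelihood ratio of one bump has variance $e-1$. The mixture thus has chi-square distance

$$\{1+(e-1)\varepsilon^2/K_0\}^{K_0}-1=O(\varepsilon^2)$$

from the law under $f_0=0$. Its integral exceeds $\varepsilon\sqrt{K_0}/(2n)$ with probability tending to one. Under $f_0=0$, the interval therefore contains both zero and a number above this level with probability at least $1-2\alpha-O(\varepsilon)-o(1)$. Take $\varepsilon$ small. $\square$

The tail adjustment in (2) cannot simply be dropped. For $\tau=0$ and $w=1$, Theorem 1 leaves the offset $\delta_n=pK/(2n)$, which is $(p/2)\sqrt{K/k}$ posterior standard deviations. With the other choices in Corollary 2, coverage then tends to zero. Thus the posterior itself removes, up to a negligible error, the part of the bias that depends on $f_0$. The prior supplies one known constant.

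The result concerns the particular prior (2). That prior depends on $n$, is tuned to the given Hölder ball, and is not supported on that ball. We do not prove adaptation to unknown smoothness or treat an unknown intensity. The logarithmic factor comes from requiring $Ke^{-ck}\to0$, and we do not know whether another natural prior avoids it.
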